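# Exact Convergence Rates of a Primal-Dual Algorithm under Primal Growth Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the iterates of the accelerated primal-dual (APD) algorithm of Hamedani and Aybat converge when the primal problem satisfies a growth condition and the multipliers are only assumed to exist. The coupling is affine in the dual variable but not bilinear, and the nonsmooth terms are polyhedral. Neither solution set has to be a singleton or bounded, and the KKT map need not be metrically subregular. Under quadratic growth, the answer depends on the Hölder exponent $\alpha$ of the second derivatives of the data. The rate is $k^{-3/2}$ for $\alpha\le 1/4$, it is $k^{-(1+2\alpha)}$ for $1/4\le\alpha\le1/2$, and it is linear for $\alpha>1/2$. We find the exponent for every order of growth and prove that it is attained. The algorithm needs no restarts and no knowledge of the growth or the smoothness. As an application, APD converges linearly from every initial point on any convex QCQP that has a strictly complementary KKT pair. A cubic example shows that the results fail if the coupling is not affine in the dual variable.

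## 1. Introduction

Consider the convex-concave saddle point (SP) problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)\triangleq f(x)+\Phi(x,y)-h(y),\qquad \Phi(x,y)=g(x)+\langle G(x),y\rangle, \tag{1.1}
$$
where $g,G$ are smooth and $f,h$ are polyhedral convex functions. In the notation of Hamedani and Aybat [1], this is the case $L_{yy}=0$. If $h$ is the indicator of the dual of a polyhedral cone $\mathcal K$, then $\mathcal L$ is the Lagrangian of
$$
\min_x\ f(x)+g(x)\quad\text{s.t.}\quad G(x)\in-\mathcal K. \tag{1.2}
$$

The APD algorithm of [1] extends the Chambolle–Pock method [2] to couplings that are not bilinear, and its analysis allows an unbounded set of multipliers. An example mentioned in [1, Remark 2.5] is $\Phi(x,y)=x^2y$ on $[-1,1]\times\mathbb R_+$.

This example has a feature that cannot occur when $G$ is affine: *the curvature of the Lagrangian depends on the multiplier*. Every $y\ge0$ is optimal, and $\Phi(\cdot,y)$ is strongly convex for $y>0$ but flat for $y=0$. At $(t,0)$ the KKT residual is $t^2$, whereas the distance to the saddle points is $|t|$.

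The limiting multiplier is chosen by the algorithm, and it may be one without curvature. We therefore ask: *if only the growth of the primal problem is known, how fast do the APD iterates converge?*

**Related Work.** For the proximal gradient method, quadratic growth implies linear convergence [3]. For primal-dual methods, the usual hypothesis is metric subregularity of the KKT map, which bounds the distance to the saddle points by a multiple of the residual. Under this hypothesis, Aybat and Wang [4] prove linear convergence of restarted APD, and Díaz et al. [5] prove local linear convergence of a family of methods without strict complementarity. For conic programs, Ding, Lu and Yang [6] relate it to uniform growth of both the primal and the dual augmented Lagrangians. Subregularity fails in the example above.

Growth of the dual problem alone suffices for fast convergence of the KKT residuals of the augmented Lagrangian method [7], which solves a minimization problem at each step. From primal growth of order $q$ alone, the best bounds we know for APD are $\mathcal O(k^{-1/q})$ for the ergodic averages, by [1, Corollary 4.2], and $\mathcal O(k^{-1/(2q-2)})$ for the iterates, by the standard argument with a Hölder error bound (cf. [8]). Both equal $\mathcal O(k^{-1/2})$ under quadratic growth.

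Multipliers at which the KKT error bound fails are called critical. They are known to attract Newton-type methods and slow them down [9]. For ADMM on semidefinite programs, Kang and Yang [10] model the motion near degenerate KKT points as a fast transient followed by a slow drift. Our Lemma 3.5 makes a related separation. We also use a quantitative form of the fact that Fejér monotone sequences approach their limits along normal directions [11], and the argument behind Glaeser's inequality [12].

**Application.** The three test problems of [1] are kernel matrix learning, quadratically constrained quadratic programming (QCQP), and regression with fairness constraints. Each has the form (1.1) with polyhedral $f,h$ and quadratic $g,G$. The experiments there report the iterates themselves, rather than their averages, and these are the sequences we analyze.

**Contribution.** We give the exact worst-case rate for every order of growth $q\ge2$ and every Hölder exponent $\alpha\in[0,1]$ of the second derivatives. Here $\alpha=0$ stands for Lipschitz gradients. The principal cases are as follows.

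| Growth | Smoothness | Distance of the $k$th iterate to the limit |
|---|---|---|
| $q=2$ | $0\le\alpha\le1/4$ | $k^{-3/2}$ |
| $q=2$ | $1/4\le\alpha\le1/2$ | $k^{-(1+2\alpha)}$ |
| $q=2$ | $\alpha>1/2$ | linear |
| $2\le q\le4$ | $\alpha=0$ | $k^{-3/(2q-2)}$ |
| $q\ge4$ | any $\alpha$ | $k^{-1/(q-2)}$ |

With Lipschitz Hessians, APD is thus as fast as gradient descent on $|x|^q$, however degenerate the multipliers are. With less smoothness it can be slower, and we quantify the loss exactly. The second derivatives decide the rate although the algorithm never uses them.

**Organization of the Paper.** Section 2 gives the assumptions, the algorithm and the two main results, which are proved in Section 3. Section 4 treats constrained problems. Section 5 gives the example with $L_{yy}>0$, and Section 6 concludes.

## 2. The APD Algorithm and Its Rates

All norms are Euclidean. We write $z=(x,y)$, $\mathcal P_S$ for the projection onto a set $S$, and $\mathbb I_S$ for its indicator.

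**Assumption 1.** The functions $f,h$ are proper polyhedral convex, and $g,G$ have locally Lipschitz derivatives on $\mathbb R^n$. For each $y\in\operatorname{dom}h$, the function $\Phi(\cdot,y)$ is convex on $\mathbb R^n$. The set $X^*\times Y^*$ of saddle points is nonempty, with saddle value $\mathcal L^*$.

Such data are said to have *smoothness* $\alpha=0$. They have smoothness $\alpha\in(0,1]$ if the second derivatives of $g$ and $G$ are locally $\alpha$-Hölder.

**Assumption 2 (primal growth of order $q\ge2$).** For each $x^*\in X^*$ there are $\kappa,B>0$ such that
$$
\max_{\|y\|\le B}\mathcal L(x,y)-\mathcal L^*\ge\kappa\operatorname{dist}(x,X^*)^q\qquad\text{for all }x\in\operatorname{dom}f\text{ near }x^*.
$$

Under Slater's condition, this amounts to growth of the objective of (1.2) on its feasible set; see Section 4.

**Algorithm (APD).** Fix $\gamma>0$, $\eta\in(0,1)$, $0<\tau_{-1}\le\tau_{\max}$, and $c,\delta>0$ with $c+\delta\le1$. Take $z_0\in\operatorname{dom}f\times\operatorname{dom}h$ and $u_0=0$. At iteration $k$, choose a trial step $\tau_k\in[\tau_{k-1},\tau_{\max}]$, set $\sigma_k=\gamma\tau_k$, and compute
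$$
\begin{aligned}
y_{k+1}&=\operatorname{prox}_{\sigma_kh}\big(y_k+u_k+\sigma_kG(x_k)\big),\\
x_{k+1}&=\operatorname{prox}_{\tau_kf}\big(x_k-\tau_k\nabla_x\Phi(x_k,y_{k+1})\big),\\
u_{k+1}&=\sigma_k\big(G(x_{k+1})-G(x_k)\big).
\end{aligned}
$$
Replace $\tau_k$ by $\eta\tau_k$ and recompute until
$$
\sigma_k\Lambda_k(x_{k+1})+\frac{\|u_{k+1}\|^2}{2c}\le\frac{(1-\delta)\gamma}{2}\|x_{k+1}-x_k\|^2+\frac{1-c-\delta}{2}\|y_{k+1}-y_k\|^2, \tag{2.1}
$$
where
$$
\Lambda_k(x)\triangleq\Phi(x,y_{k+1})-\Phi(x_k,y_{k+1})-\langle\nabla_x\Phi(x_k,y_{k+1}),x-x_k\rangle\ge0.
$$

This is the backtracking method of [1] for $\mu=0$, including its non-monotone variant. It also includes constant steps with
$$
\tau L_{xx}+\tau\sigma L_{yx}^2<1, \tag{2.2}
$$
where $L_{xx}$ and $L_{yx}$ are Lipschitz constants of $\nabla_x\Phi(\cdot,y)$ and $G$ on the domains. Such steps always pass (2.1) with $c=1-\delta$ and $\delta$ small.

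**Theorem 2.1 (Main Result I).** *Suppose Assumptions 1 and 2 hold with smoothness $\alpha\in[0,1]$ and order $q$. If $q<2+\alpha$, replace $q$ by $2$ in what follows. From any initial point, APD is well defined and $z_k$ converges to a saddle point $z^*$.*

***(Part I.)*** *If $q=2$ and $\alpha>1/2$, then $\|z_k-z^*\|=\mathcal O(\rho^k)$ for some $\rho<1$.*

***(Part II.)*** *In all other cases, $\|z_k-z^*\|=\mathcal O(k^{-1/\theta})$, where*
$$
\theta=\max\left\{q-2,\ \min\left\{\frac{2(q-1)}3,\ \frac{(1+\alpha)q}{1+2\alpha}-1\right\}\right\}. \tag{2.3}
$$

**Theorem 2.2 (Main Result II).** *Let $(q,\alpha)$ be any pair of Part II, that is, either $q=2$ and $\alpha\le1/2$, or $q\ge2+\alpha$. There is an instance with these parameters, with $n,m\le2$ and a unique primal solution $x^*$, on which APD satisfies*
$$
\limsup_{k\to\infty}\ k^{1/\theta}\|x_k-x^*\|>0
$$
*for some initial point and some constant steps obeying (2.2).*

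**Remark 2.3.** The constants in Theorem 2.1, including $\rho$, depend on the trajectory. This cannot be avoided. On $\Phi=x^2y$, the steps of APD started at $(t,0)$ have length $\mathcal O(t^2)$, so halving the error takes $\Omega(1/|t|)$ iterations. Theorem 2.2 concerns this algorithm and is not an oracle lower bound.

## 3. Methodology

APD has a Lyapunov function for every saddle point, including one whose multiplier carries all the available curvature. We show that, as a consequence, the sum of all future errors is controlled by the present *dual* error. During a slow phase the dual error is much smaller than the total error, so the phase cannot last long.

We write $a\lesssim b$ for $a\le Lb$ with $L$ independent of the iteration and of the point considered, and $a\asymp b$ if also $b\lesssim a$. Rescaling $x$, we assume $\gamma=1$ in Sections 3.1 and 3.2. We use three standard facts.

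- **Hoffman's bound [13].** The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.
- **Robinson's bound [14].** If the graph of a set-valued map $\Psi$ is a finite union of polyhedra and $\Psi^{-1}(0)\neq\emptyset$, then $\operatorname{dist}(z,\Psi^{-1}(0))\lesssim\|v\|$ for all sufficiently small $v\in\Psi(z)$.
- If $\psi\ge0$ has a Lipschitz gradient near $0$ and $\psi(0)=0$, then the descent lemma gives, for $x,x'$ near $0$,
$$
\|\nabla\psi(x)\|^2\lesssim\psi(x),\qquad \psi(x')\lesssim\psi(x)+\|x'-x\|^2. \tag{3.1}
$$

### 3.1. Auxiliary Results

Define
$$
\begin{gathered}
p_k=y_k+u_k,\qquad w_k=(x_k,p_k),\qquad F_k=\big(\nabla_x\Phi(x_k,y_{k+1}),-G(x_{k+1})\big),\\
V_k(z)=\tfrac12\|w_k-z\|^2+\tfrac{1-c}{2c}\|u_k\|^2,\qquad R_k^2=\|z_{k+1}-z_k\|^2+\|u_k\|^2.
\end{gathered}
$$
The optimality conditions of the two proximal steps read
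$$
n_k\triangleq(w_k-w_{k+1})/\sigma_k-F_k\in\partial f(x_{k+1})\times\partial h(y_{k+1}). \tag{3.2}
$$

The first lemma is the one-step estimate of [1], with some terms retained that are dropped there.

**Lemma 3.1.** *There is $c_0>0$ such that, for all $z$,*
$$
V_k(z)-V_{k+1}(z)\ge\langle w_k-w_{k+1},z_{k+1}-z\rangle+\sigma_k\Lambda_k(x_{k+1})+c_0R_k^2. \tag{3.3}
$$
*For $z\in\operatorname{dom}f\times\operatorname{dom}h$,*
$$
V_k(z)-V_{k+1}(z)\ge\sigma_k\big[\mathcal L(x_{k+1},y)-\mathcal L(x,y_{k+1})+\Lambda_k(x)\big]+c_0R_k^2. \tag{3.4}
$$
*Moreover, $\inf_k\sigma_k>0$, $u_k\to0$, and $z_k$ converges to a saddle point.*

*Proof.* Put $\Delta x=x_{k+1}-x_k$ and $\Delta y=y_{k+1}-y_k$. Expanding the squares shows that $V_k(z)-V_{k+1}(z)-\langle w_k-w_{k+1},z_{k+1}-z\rangle$ equals
$$
\tfrac12\|\Delta x\|^2+\tfrac{1-c}2\|\Delta y\|^2+\tfrac1{2c}\|u_k-c\Delta y\|^2-\tfrac1{2c}\|u_{k+1}\|^2.
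$$
By (2.1), this is at least $\sigma_k\Lambda_k(x_{k+1})+\frac\delta2\|z_{k+1}-z_k\|^2+\frac1{2c}\|u_k-c\Delta y\|^2$, which proves (3.3). Inequality (3.4) follows from (3.2) and the identity
$$
\langle F_k,z_{k+1}-z\rangle+\Lambda_k(x_{k+1})=\Phi(x_{k+1},y)-\Phi(x,y_{k+1})+\Lambda_k(x).
$$

At a saddle point $z$, (3.4) shows that $V_k(z)$ is nonincreasing. Hence the accepted states $(z_k,u_k)$ lie in a fixed bounded set. So do all trial points, because $\tau_k\le\tau_{\max}$. The Lipschitz constants on that set give a threshold below which every step passes (2.1). Thus backtracking terminates and $\inf_k\sigma_k>0$.

Finally, $\sum_kR_k^2<\infty$ and $\|w_k-w_{k+1}\|\lesssim R_k$. By (3.2), any cluster point $z^*$ of $\{z_k\}$ is a saddle point. The monotone sequence $V_k(z^*)$ then tends to zero. ∎

Translate the variables so that $z^*=0$. Moving affine terms from $\Phi$ into $f$ and $h$, and subtracting constants, changes neither the iterates nor (2.1). We may therefore assume
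$$
g(0)=f(0)=h(0)=0,\qquad\nabla g(0)=0,\qquad G(0)=0.
$$
Then $f,g,h\ge0$, and $g=\Phi(\cdot,0)$ is convex. Let $C$ and $D$ be the polyhedral cones that coincide near $0$ with $\{f=0\}$ and $\{h=0\}$. Put
$$
J=\nabla G(0),\qquad M=\{y\in D:\ \langle Jx,y\rangle\ge0\ \text{ for all }x\in C\}.
$$
The next lemma is a form of the usual reduction to critical cones [15].

**Lemma 3.2.**

*(a) For large $k$, $z_{k+1}\in C\times D$ and $n_k\in N_{C\times D}(z_{k+1})$.*

*(b) Every sufficiently small $y\in M$ belongs to $Y^*$.*

*(c) For $x\in C$ near $0$, $\operatorname{dist}(x,X^*)^q\lesssim g(x)+\|\mathcal P_DG(x)\|$.*

*Proof.* (a) The map $\partial f\times\partial h$ takes finitely many values, all closed sets, and $n_k\to0$. For large $k$, its value at $z_{k+1}$ therefore contains $0$. A subgradient at a minimizer is normal to the set of minimizers.

(b) Hoffman's bound gives $b>0$ with $f\ge b\operatorname{dist}(\cdot,C)$ and $h\ge b\operatorname{dist}(\cdot,D)$. For small $y\in M$ and all $x$,
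$$
\mathcal L(x,y)\ge f(x)+\langle Jx,y\rangle\ge(b-\|J^\top y\|)\operatorname{dist}(x,C)\ge0.
$$
Also $\mathcal L(0,\cdot)=-h\le0$, so $(0,y)$ is a saddle point.

(c) If $f(x)=0$ and $\|G(x)\|\le b$, then
$$
\mathcal L(x,y)\le g(x)+\langle G(x),\mathcal P_Dy\rangle\le g(x)+\|y\|\,\|\mathcal P_DG(x)\|.
$$
Now apply Assumption 2. ∎

A suitable multiplier allows us to square the infeasibility term in (c).

**Lemma 3.3.** *There is $\hat y\in M\cap Y^*$ such that, for $x\in C$ near $0$,*
$$
\operatorname{dist}(x,X^*)^q\lesssim A(x)\triangleq g(x)+\Phi(x,\hat y)+\|\mathcal P_DG(x)\|^2.
$$

*Proof.* Let $v_1,\dots,v_l$ generate $D$. Take them short enough that $h(v_i)=0$ and that Lemma 3.2(b) applies to all $y\in M$ with $\|y\|\le\max_i\|v_i\|$. Put
$$
G_i=\langle v_i,G\rangle,\qquad a_i=\nabla G_i(0),\qquad\psi_i=g+G_i-\langle a_i,\cdot\rangle.
$$
Convexity of $\Phi(\cdot,v_i)$ gives $\psi_i\ge0$. Hoffman's bound for the polar cone $D^\circ$ gives $\|\mathcal P_DG\|\asymp\max_i[G_i]_+$.

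Let $C_0=\{x\in C:\langle a_i,x\rangle\le0\ \forall i\}$ and $I=\{i:a_i\perp C_0\}$. Choose $\xi\in C_0$ with $\langle a_i,\xi\rangle<0$ for all $i\notin I$. Since
$$
-\sum_{i\in I}a_i\in C_0^\circ=C^\circ+\operatorname{cone}\{a_1,\dots,a_l\},
$$
there are weights $\lambda_i\ge0$, positive on $I$, with $\sum_i\lambda_i\le1$ and $-\sum_i\lambda_ia_i\in C^\circ$. Set $\hat y=\sum_i\lambda_iv_i$. Then $\hat y\in M\cap Y^*$ and $\Phi(\cdot,\hat y)\ge\sum_i\lambda_i\psi_i$ on $C$. In particular, $\psi_i\lesssim A$ on $C$ for $i\in I$.

Fix $x\in C$ near $0$ and put $\epsilon=\sqrt{A(x)}$. For all $i$ we have $\langle a_i,x\rangle\le g(x)+G_i(x)\lesssim\epsilon$. Thus $x'=\mathcal P_{C_0}x$ satisfies $\|x'-x\|\lesssim\epsilon$ and $G_i(x')\lesssim\epsilon$.

For a large constant $L$, the point $x''=x'+L\epsilon\xi\in C_0$ has $G_i(x'')\le0$ for $i\notin I$. Indeed, $\langle\nabla G_i,\xi\rangle$ is bounded above by a negative constant near $0$. For $i\in I$, (3.1) gives
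$$
G_i(x'')\le\psi_i(x'')\lesssim\psi_i(x)+\epsilon^2\lesssim\epsilon^2.
$$
Likewise $g(x'')\lesssim\epsilon^2$. Lemma 3.2(c) now yields $\operatorname{dist}(x'',X^*)^q\lesssim\epsilon^2$. Since $q\ge2$, we also have $\|x-x''\|^q\lesssim\epsilon^2$. ∎

Let
$$
r_k=\sqrt{V_k(0)},\qquad d_k=r_k^2-r_{k+1}^2.
$$
Then $r_k\downarrow0$, $\|z_k\|\lesssim r_k$, and $r_k-r_{k+1}\lesssim R_k$. We assume $r_k>0$ for all $k$, since otherwise convergence is finite.

**Lemma 3.4.** *For large $k$,*
$$
R_k^2+g(x_{k+1})+\langle\nabla g(x_k),x_k\rangle\lesssim d_k, \tag{3.5}
$$
$$
\|p_k\|\lesssim\operatorname{dist}(p_k,M)+r_k^2\lesssim\sqrt{d_k}+r_k^2, \tag{3.6}
$$
$$
\sum_{j\ge k}r_j^q\lesssim\|p_k\|+r_k^2. \tag{3.7}
$$
*If $q<2+\alpha$, then (3.7) also holds with $2$ in place of $q$.*

*Proof.* At $z=0$, (3.4) gives $R_k^2+g(x_{k+1})+\Lambda_k(0)\lesssim d_k$. Hence $g(x_k)\lesssim d_k$ by (3.1). For large $k$ we have $2y_{k+1}\in\operatorname{dom}h$, so
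$$
\Phi(\cdot,y_{k+1})-\tfrac12g=\tfrac12\Phi(\cdot,2y_{k+1})
$$
is convex. This implies $2\Lambda_k(0)\ge\langle\nabla g(x_k),x_k\rangle-g(x_k)$, and (3.5) follows.

For each saddle point $z$, the sequence $V_k(z)$ decreases to $\frac12\|z\|^2$. Therefore
$$
V_k(z)\ge\tfrac12\|z\|^2. \tag{3.8}
$$
For $z=(0,y)$ with small $y\in M$, this says $\langle p_k,y\rangle\le r_k^2$. Since $M$ is a cone, $\|\mathcal P_Mp_k\|\lesssim r_k^2$. This proves the first inequality of (3.6).

By Lemma 3.2(a), $\langle\nabla_x\Phi(x_k,y_{k+1}),x\rangle\ge-\mathcal O(R_k)\|x\|$ for $x\in C$. Moreover, (3.1) gives
$$
\nabla_x\Phi(x_k,y_{k+1})=J^\top y_{k+1}+\mathcal O(\sqrt{d_k}+r_k^2).
$$
Hoffman's bound yields $\operatorname{dist}(y_{k+1},M)\lesssim\sqrt{d_k}+r_k^2$. Together with $\|p_k-y_{k+1}\|\lesssim R_k$, this completes (3.6).

Next, sum (3.4) at $z=(0,\hat y)$ to obtain
$$
\sum_{j\ge k}\Phi(x_{j+1},\hat y)\lesssim V_k(0,\hat y)-\tfrac12\|\hat y\|^2=r_k^2-\langle p_k,\hat y\rangle.
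$$
Lemma 3.2(a) also gives $\|\mathcal P_DG(x_{j+1})\|\lesssim R_j$. With (3.5), we conclude that
$$
\sum_{j\ge k}\big(A(x_{j+1})+d_j\big)\lesssim\|p_k\|+r_k^2. \tag{3.9}
$$

Let $\bar x=\mathcal P_{X^*}x_j$. The triangle inequality and (3.8) give $r_j\le2\sqrt{V_j(\bar x,0)}$. Using (3.5) and (3.6), and absorbing the term $r_j^2$, we get
$$
r_j\lesssim\operatorname{dist}(x_{j+1},X^*)+\sqrt{d_j}. \tag{3.10}
$$
Thus $r_j^q\lesssim A(x_{j+1})+d_j$ by Lemma 3.3, and (3.9) proves (3.7).

For the last claim, it suffices to show $r_j^2\lesssim A(x_{j+1})+d_j$. If this fails, then along a subsequence the right side is $o(r_j^2)$ and $x_{j+1}/r_j\to v\in C$. Taylor expansion gives
$$
A(x)=\langle Jx,\hat y\rangle+\tfrac12\big\langle x,\big(\nabla^2g(0)+\nabla^2_{xx}\Phi(0,\hat y)\big)x\big\rangle+\|\mathcal P_DJx\|^2+\mathcal O(\|x\|^{2+\alpha}).
$$
The three homogeneous terms are nonnegative on $C$, so each vanishes at $v$. Hence $A(tv)=\mathcal O(t^{2+\alpha})$ as $t\downarrow0$, and Lemma 3.3 gives $\operatorname{dist}(tv,X^*)=o(t)$. It follows that $\operatorname{dist}(x_{j+1},X^*)=o(r_j)$, contradicting (3.10). ∎

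When $\alpha>0$, comparison with the linearized problem gives a second bound on $p_k$. Put
$$
H=\nabla^2g(0),\qquad T(x,y)=(Hx+J^\top y,-Jx),\qquad S=\{s:0\in Ts+N_{C\times D}(s)\},
$$
$$
e_k=\min_{s\in S}\sqrt{V_k(s)}\le r_k,\qquad\epsilon_k=\|\nabla g(x_k)-Hx_k\|+r_k^2.
$$

**Lemma 3.5.** *Suppose $\alpha>0$. There are $\rho\in(0,1)$ and $L>0$ such that, for large $k$,*
$$
e_{k+1}\le\rho e_k+L\epsilon_k, \tag{3.11}
$$
$$
e_k\lesssim R_k+\epsilon_k,\qquad R_k\lesssim e_k+\epsilon_k,\qquad\|p_k\|\lesssim e_k+r_k^2. \tag{3.12}
$$

*Proof.* If $s=(s_x,s_y)\in S$, then $0=\langle Ts,s\rangle=\langle Hs_x,s_x\rangle$. Hence $Hs_x=0$, and so $s_y\in M$. The bound on $p_k$ now follows from (3.6).

With $\Delta x=x_{k+1}-x_k$, we have
$$
F_k=Tz_{k+1}-(H\Delta x,0)+\mathcal O(\epsilon_k),\qquad\Lambda_k(x_{k+1})=\tfrac12\langle H\Delta x,\Delta x\rangle+o(R_k^2).
$$
In particular, $\|Tz_{k+1}+n_k\|\lesssim R_k+\epsilon_k$. Robinson's bound for $T+N_{C\times D}$ then gives $e_k\lesssim R_k+\epsilon_k$.

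Let $s$ attain $e_k$ and put $v=x_{k+1}-s_x$. Then $\|z_{k+1}-s\|\lesssim R_k+\epsilon_k$. Moreover,
$$
\langle n_k,z_{k+1}-s\rangle\ge0,\qquad\langle Tz_{k+1},z_{k+1}-s\rangle\ge\langle Hv,v\rangle.
$$
Since $\langle Hv,v\rangle-\langle H\Delta x,v\rangle+\frac12\langle H\Delta x,\Delta x\rangle\ge0$, inequality (3.3) at $z=s$ gives
$$
e_k^2-e_{k+1}^2\ge\tfrac{c_0}2R_k^2-\mathcal O\big(\epsilon_k(R_k+\epsilon_k)\big)\ge\tfrac{c_0}4R_k^2-\mathcal O(\epsilon_k^2).
$$
This proves $R_k\lesssim e_k+\epsilon_k$. Combined with $e_k^2\lesssim R_k^2+\epsilon_k^2$, it also proves (3.11). ∎

### 3.2. Proof of Theorem 2.1

From now on $q$ has its replaced value, for which (3.7) holds.

#### 3.2.1. Linear Rate

Let $q=2$ and $\alpha>1/2$. Taylor's theorem gives $\epsilon_k\lesssim r_k^{1+\alpha}$, so (3.12) implies
$$
r_k-r_{k+1}\lesssim e_k+r_k^{1+\alpha}. \tag{3.13}
$$
Choose $\zeta>0$ small and then $k_0$ large. By (3.11) and (3.13), if $k\ge k_0$ and $e_k\le\zeta r_k$, then
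$$
r_{k+1}\ge\rho^{1/4}r_k,\qquad e_{k+1}\le\rho^{1/4}\zeta r_k\le\zeta r_{k+1}.
$$

Suppose that $e_k\le\zeta r_k$ for some $k\ge k_0$. By induction this holds for all later indices, and
$$
\frac{e_{k+1}}{r_{k+1}^{1+\alpha}}\le\rho^{1/2}\frac{e_k}{r_k^{1+\alpha}}+\mathcal O(1).
$$
Hence $e_k\lesssim r_k^{1+\alpha}$. By (3.13), there are $\Omega(r_k^{-\alpha})$ indices $j\ge k$ with $r_j\ge r_k/2$. Now (3.7) and (3.12) give
$$
r_k^{2-\alpha}\lesssim r_k^{1+\alpha}.
$$
This is impossible, because $\alpha>1/2$ and $r_k\downarrow0$.

Therefore $e_k>\zeta r_k$ for all $k\ge k_0$. Then (3.12) gives $r_k\lesssim R_k$ for large $k$, and (3.5) gives $r_k^2\lesssim r_k^2-r_{k+1}^2$. Thus $r_k$ decreases geometrically.

#### 3.2.2. Sublinear Rates

In Part II we always have $q\ge1+2\alpha$. For small $r>0$, let $W$ be the interval of indices with $r/2<r_k\le r$, and let $N=|W|$. Summing (3.7) over $W$ gives
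$$
N^2r^q\lesssim\sum_{k\in W}\|p_k\|+Nr^2. \tag{3.14}
$$
Since $\sum_{k\in W}d_k\le r^2$, (3.6) bounds the right side by a multiple of $\sqrt N\,r+Nr^2$. Hence
$$
N\lesssim r^{-(q-2)}+r^{-2(q-1)/3}. \tag{3.15}
$$

If $\alpha>0$, put $\beta=\alpha/(1+\alpha)$. Lemma A.1 in the appendix and (3.5) give $\epsilon_k\lesssim r_k^{1-\beta}d_k^\beta+r_k^2$. Summing (3.11) and applying Hölder's inequality, we obtain
$$
\sum_{k\in W}e_k\lesssim r+\sum_{k\in W}\epsilon_k\lesssim r+N^{1-\beta}r^{1+\beta}+Nr^2.
$$
With (3.12) and (3.14), this yields
$$
N\lesssim r^{-(q-2)}+r^{-(q-1)/2}+r^{1-q/(1+\beta)}. \tag{3.16}
$$
Here $1/(1+\beta)=(1+\alpha)/(1+2\alpha)$. Since $q\ge1+2\alpha$, the last term dominates the middle one.

The better of (3.15) and (3.16) is $N\lesssim r^{-\theta}$; for $\alpha=0$, (3.15) alone gives this. Summing over dyadic levels shows that $r_k>r$ for at most $\mathcal O(r^{-\theta})$ indices. Thus $r_k=\mathcal O(k^{-1/\theta})$. ∎

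### 3.3. Proof of Theorem 2.2

If $\theta=q-2$, take $g(x)=|x|^q$, $f=\mathbb I_{[-1,1]}$, $G=0$ and $h=\mathbb I_{\{0\}}$. From $x_0=1$, APD is the recursion $x_{k+1}=x_k-\tau qx_k^{q-1}$, for which $x_k\asymp k^{-1/(q-2)}$.

Suppose now that $\theta>q-2$. We construct a problem whose growth comes from a constraint that the iterates never violate, so that its multiplier stays at zero.

#### 3.3.1. The Instance

Put
$$
a=\max\Big\{\alpha,\frac{q-1}{q+2}\Big\},\qquad\nu=\frac q{1+2a}.
$$
Then $1/4\le a<1$, $\nu\ge1$, $\nu(1-a)\le1$, and $\theta=\nu(1+a)-1$. For a small $s_0>0$, let $s_{i+1}=s_i^\nu/16$. These scales satisfy
$$
s_{i+1}^a\le\tfrac12s_i^a,\qquad s_{i+1}^{1+2a}\asymp s_i^q,\qquad s_is_{i+1}^{2a}\lesssim s_{i+1}^{1+a}\asymp s_i^{1+\theta}. \tag{3.17}
$$

Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$. Choose a smooth convex $\omega$ with $\omega=0$ on $[0,1]$, $\omega''>0$ on $(1,4)$, and $\omega''=0$ on $[4,\infty)$. For $x=(\xi,t)\in\mathbb R^2$, define
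$$
\Gamma_i(x)=\chi(\|x\|)(\xi t+4s_i^at^2)+\omega(\|x\|),\qquad\varphi(x)=\sum_{i\ge0}s_i^{2+a}\Gamma_i(x/s_i).
$$
The Hessian of $\omega(\|x\|)$ is positive semidefinite everywhere and positive definite on $2\le\|x\|\le3$. After multiplying $\omega$ by a large constant, we have $\nabla^2\Gamma_i\succeq0$ on $\|x\|\le3$ for all $i$.

The second and third derivatives of the $\Gamma_i$ are uniformly bounded. Therefore
$$
\|\nabla^2\varphi(x)-\nabla^2\varphi(x')\|\lesssim\sum_is_i^a\min\{1,\|x-x'\|/s_i\}\lesssim\|x-x'\|^a.
$$
Also $\varphi(0)=0$ and $\nabla\varphi(0)=0$. We take $s_0$ so small that $\|\nabla^2\varphi\|\le10^{-3}$ everywhere.

The function $\xi^2/4+\varphi$ is convex. To see this, let $x\ne0$ and let $j$ be the first index with $\|x\|>3s_j$. The Hessian at $x$ dominates
$$
\begin{pmatrix}1/2&\sum_{i\ge j}s_i^a\\ \sum_{i\ge j}s_i^a&8\sum_{i\ge j}s_i^{2a}\end{pmatrix},
$$
which is positive semidefinite because $\sum_{i\ge j}s_i^a\le2s_j^a$.

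For a small $\kappa>0$, to be fixed below, take
$$
g(x)=\xi+\tfrac14\xi^2+\varphi(x),\qquad G(x)=(-\xi,\ \kappa|t|^q-\xi),\qquad f=\mathbb I_{[-1,1]^2},\qquad h=\mathbb I_{[0,2]^2}.
$$
The data have smoothness $\alpha$, since $q=2$ or $q\ge2+\alpha$. The pair $x=0$, $y=(1,0)$ is a saddle point, and the constraints $G\le0$ even have a Slater point.

Since $g(x)\ge\xi$, the choices $y=(0,0),(2,0),(0,1)$ give
$$
\max_y\mathcal L(x,y)\ge\max\{|\xi|,\kappa|t|^q\}.
$$
Thus $X^*=\{0\}$ and Assumption 2 holds. For small $\kappa$ we have $L_{xx}\le0.51$ and $L_{yx}^2\le2.01$, so $\tau=1$ and $\sigma=1/8$ satisfy (2.2).

#### 3.3.2. The Trajectory

Write $x_k=(\xi_k,t_k)$, $b_k=\partial_\xi\varphi(x_k)$ and $v_k=2\xi_k-\xi_{k-1}$, with $x_{-1}=x_0$. As long as $y_k=(1+\lambda_k,0)$ and the other bounds are inactive, APD reads
$$
\lambda_{k+1}=\lambda_k-\tfrac18v_k,\qquad\xi_{k+1}=\tfrac12\xi_k+\lambda_{k+1}-b_k,\qquad t_{k+1}=t_k-\partial_t\varphi(x_k). \tag{3.18}
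$$
We first analyze (3.18), and then check that it coincides with APD.

Start from $t_0=s_0$, $\xi_0=s_0/2$ and $\lambda_0=b_0+\xi_0/2$. For all $k\ge0$,
$$
v_k=2(\lambda_k-b_{k-1}),\qquad v_{k+1}=\tfrac34v_k+2(b_{k-1}-b_k),\qquad\xi_{k+1}=\tfrac12(\xi_k+v_{k+1}).
$$

Let $\phi(t)=\partial_\xi\varphi(0,t)=t\sum_is_i^a\chi(t/s_i)$ for $t\ge0$. On the region $0\le\xi\le t$, every summand of $\phi'$ and of $\partial_t\varphi$ is nonnegative. On that region we therefore have
$$
\phi'(t)\ge s_{i+1}^a,\qquad\partial_t\varphi(\xi,t)\gtrsim s_{i+1}^{1+a}\qquad\text{whenever }t\ge3s_{i+1}. \tag{3.19}
$$

We claim that
$$
0<\xi_k\le2v_k\le t_k,\qquad0.99\,t_{k-1}\le t_k\le t_{k-1}. \tag{3.20}
$$
This holds for $k=0$. Suppose it holds up to $k$. The bounds on $t_{k+1}$ follow from $0\le\partial_t\varphi(x_k)\le10^{-3}\|x_k\|$. Since $|b_j-\phi(t_j)|\le10^{-3}\xi_j$ and $\xi_{k-1}=2\xi_k-v_k\le3v_k$,
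$$
0.74\,v_k+2\big(\phi(t_{k-1})-\phi(t_k)\big)\le v_{k+1}\le0.76\,v_k+0.002\,t_k. \tag{3.21}
$$
Consequently $2v_{k+1}\le t_{k+1}$ and $0<\xi_{k+1}\le v_k+\frac12v_{k+1}\le2v_{k+1}$. This proves (3.20). It follows that $|\lambda_k|\le t_k$, and (3.19) shows that $t_k\to0$.

For $k\ge1$, choose $i$ with $3s_{i+1}\le t_k<3s_i$. By (3.21), (3.19) and (3.17),
$$
v_{k+1}\ge2s_{i+1}^a(t_{k-1}-t_k)\gtrsim s_{i+1}^{1+2a}\gtrsim t_{k+1}^q.
$$
Recursion (3.18) does not involve $\kappa$. We can therefore fix $\kappa$ so that $v_k\ge\kappa t_k^q$ for all $k\ge0$. The second component of $G$ then satisfies
$$
2G_2(x_k)-G_2(x_{k-1})\le\kappa t_k^q-v_k\le0.
$$
Thus the second multiplier stays at zero, and (3.18) is the APD sequence.

Finally, take $i$ large and let $k$ be the first index with $t_k\le s_i/2$. Then $t_k\ge s_i/3$, and $\|x_j\|\le s_i$ for $j\ge k$. Only the scales $s_{i+1},s_{i+2},\dots$ contribute to $\nabla\varphi(x_j)$, so (3.17) gives
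$$
t_j-t_{j+1}\lesssim s_{i+1}^a\xi_j+s_{i+1}^{2a}s_i+s_{i+1}^{1+a}\lesssim s_{i+1}^a\xi_j+s_i^{1+\theta}.
$$
Moreover, $\sum_{j\ge k}\xi_j\le2\sum_{j\ge k}v_j=16\lambda_k\le8s_i$. Hence
$$
t_{k+N}\ge s_i/3-o(s_i)-\mathcal O(Ns_i^{1+\theta}).
$$
For some $N\asymp s_i^{-\theta}$ this gives $t_{k+N}\ge s_i/4$. Therefore $(k+N)^{1/\theta}\|x_{k+N}\|$ is bounded away from zero as $i\to\infty$. ∎

## 4. Application to Constrained Convex Optimization

Consider (1.2) with $h=\mathbb I_{\mathcal K^*}$ under Assumption 1. Define
$$
\pi(x)=\operatorname{dist}(G(x),-\mathcal K),\qquad E(x)=[f(x)+g(x)-\mathcal L^*]_++\pi(x).
$$
The maximum in Assumption 2 equals $f+g+B\pi$, and $f+g-\mathcal L^*\ge-\|y^*\|\pi$ for any multiplier $y^*$. Assumption 2 is therefore equivalent to
$$
\operatorname{dist}(x,X^*)^q\lesssim E(x)\qquad\text{for }x\in\operatorname{dom}f\text{ near each solution}. \tag{4.1}
$$

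**Corollary 4.1.** *Suppose $G(\hat x)\in-\operatorname{int}\mathcal K$ for some $\hat x\in\operatorname{dom}f$. Suppose also that $f(x)+g(x)-\mathcal L^*\gtrsim\operatorname{dist}(x,X^*)^q$ for feasible $x$ near each solution. Then Theorem 2.1 applies. In particular, for $C^3$ data, quadratic growth on the feasible set implies linear convergence from every initial point.*

*Proof.* By $\mathcal K$-convexity of $G$, moving $x$ toward $\hat x$ by a fraction $\mathcal O(\pi(x))$ gives a feasible point. This changes the objective by $\mathcal O(\pi(x))$, so (4.1) holds. ∎

Now let $f$ be the indicator of a polyhedron, let $\mathcal K=\mathbb R^m_+$, and let $g,G_1,\dots,G_m$ be convex quadratics. Wang and Pang [16] proved that every consistent finite system of convex quadratic inequalities has a *degree of singularity* $d\in\{0,1,\dots\}$ with the following property. On bounded sets, the distance to its solution set is at most a constant times the residual raised to the power $2^{-d}$. Let $d$ be this degree for the constraints together with $g\le\mathcal L^*$.

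**Corollary 4.2.** *Consider a convex QCQP that has a KKT pair, and run APD from any initial point.*

***(Part I.)*** *Convergence is linear if $d\le1$. Otherwise, $\|z_k-z^*\|=\mathcal O(k^{-1/(2^d-2)})$.*

***(Part II.)*** *Suppose some KKT pair $(\hat x,\hat y)$ satisfies $\hat y_i>0$ or $G_i(\hat x)<0$ for each $i$. Then convergence is linear, whether or not the limit has this property.*

*Proof.* Part I is Theorem 2.1 with $\alpha=1$ and $q=\max\{2,2^d\}$.

For Part II, let $I=\{i:\hat y_i>0\}$ and let $Q$ be the Hessian of $\Phi(\cdot,\hat y)$. For $x\in\operatorname{dom}f$,
$$
\tfrac12\langle Q(x-\hat x),x-\hat x\rangle\le\Phi(x,\hat y)-\mathcal L^*\lesssim E(x).
$$
The linearizations at $\hat x$ of $g-\mathcal L^*$ and of $G_i$, $i\in I$, are at most $E(x)$ at $x$.

Let $\Pi\subset\operatorname{dom}f$ be the polyhedron on which $Q(x-\hat x)=0$ and these linearizations are nonpositive. On $\Pi$, the functions coincide with their linearizations. For $x$ near a solution, Hoffman's bound gives $x'\in\Pi$ with $\|x'-x\|\lesssim\sqrt{E(x)}$. Moving $x'$ toward $\hat x\in\Pi$ by a fraction $\mathcal O(\sqrt{E(x)})$ restores the remaining constraints and gives a point of $X^*$. Thus (4.1) holds with $q=2$. ∎

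For instance, Part II covers $\min\{\xi:\xi\ge0,\ \xi\ge t^2\}$, whose KKT map is not metrically subregular at the multiplier $(1,0)$.

## 5. An Example with $L_{yy}>0$

For a general coupling, constant-step APD uses the dual direction $2\nabla_y\Phi(z_k)-\nabla_y\Phi(z_{k-1})$. Theorem 2.1 does not extend to this setting, even with polynomial data and quadratic growth on both sides.

**Proposition 5.1.** *For $v=(v',v'')\in\mathbb R^2$, let $\ell(v)=3v'+v''$. Let $f=h$ be the indicator of $\{v\in[-1,1]^2:\ell(v)\ge0\}$, and let*
$$
\Phi(x,y)=(x')^2\ell(y)-(y')^2\ell(x).
$$
*This problem is convex-concave, and its primal and dual problems both have quadratic growth. Nevertheless, for any $\tau=\sigma>0$, there is a nonempty open set of initial points from which $\operatorname{dist}(z_k,X^*\times Y^*)\asymp1/k$.*

*Proof.* Convexity and concavity follow from $\ell\ge0$. Since $\Phi(x,(0,1))=(x')^2$ and $\Phi(x,y)=-\Phi(y,x)$, we have $X^*=Y^*=\{0\}\times[0,1]$. Quadratic growth follows from $\operatorname{dist}(x,X^*)^2\le10(x')^2$ on the domain.

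The field $F=(\nabla_x\Phi,-\nabla_y\Phi)$ is homogeneous of degree two. At $\bar z=(1,-1,1,-1)$,
$$
F(\bar z)=\bar z,\qquad\nabla F(\bar z)=\begin{pmatrix}U&W\\W&U\end{pmatrix},\qquad U=\begin{pmatrix}4&0\\0&0\end{pmatrix},\qquad W=\begin{pmatrix}0&2\\-2&0\end{pmatrix}.
$$
Both $U+W$ and $U-W$ have the double eigenvalue $2$. Hence there is an inner product, with norm $|\cdot|$, in which $\nabla F(\bar z)-I$ is $\frac12$-strongly monotone.

Run APD without projections. For a large $K$, put $t=k+K$ and $\hat z_k=\tau tz_k$. While these rescaled iterates remain bounded, $z_{k+1}=z_k-\tau F(z_k)+\mathcal O(t^{-3})$. Thus
$$
\hat z_{k+1}=\hat z_k-\big(F(\hat z_k)-\hat z_k\big)/t+\mathcal O(t^{-2}).
$$
On a small ball around $\bar z$, this implies
$$
|\hat z_{k+1}-\bar z|\le\big(1-\tfrac1{4t}\big)|\hat z_k-\bar z|+\mathcal O(t^{-2}).
$$
The ball is therefore invariant when $K$ is large. On it, $\ell$ is positive in both blocks, so the projections are indeed inactive. Every initial point with $\hat z_0$ in the ball gives $x_k'\asymp\|z_k\|\asymp1/k$. ∎

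## 6. Concluding remarks and future work

For couplings that are affine in $y$, with polyhedral nonsmooth terms, primal growth and smoothness determine the worst-case rate of the APD iterates. No regularity of the multipliers is needed. Under quadratic growth, convergence is linear on every instance exactly when the Hölder exponent of the Hessians exceeds $1/2$.

Our proofs use polyhedrality and Euclidean proximal steps. They leave open the corresponding exponents for nonlinear semidefinite constraints and for Bregman distances. It would also be useful to know whether restarts, or a varying ratio $\sigma_k/\tau_k$, can improve (2.3) without knowledge of $q$ and $\alpha$.

## References

[1] E. Yazdandoost Hamedani and N. S. Aybat, *A primal-dual algorithm with line search for general convex-concave saddle point problems*, SIAM J. Optim. 31 (2021); arXiv:1803.01401.

[2] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program. 159 (2016).

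[3] D. Drusvyatskiy and A. S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res. 43 (2018).

[4] N. S. Aybat and J. Wang, *Restarted accelerated primal-dual algorithms with adaptive stepsizes for convex nonlinear conic programs*, arXiv:2605.29291 (2026).

[5] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, arXiv:2602.10436 (2026).

[6] L. Ding, H. Lu and J. Yang, *On the local linear convergence of operator splitting methods for conic programming*, arXiv:2608.16054 (2026).

[7] Y. Cui, D. Sun and K.-C. Toh, *On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming*, Math. Program. 178 (2019).

[8] J. M. Borwein, G. Li and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim. 27 (2017).

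[9] A. F. Izmailov and M. V. Solodov, *Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it*, TOP 23 (2015).

[10] S. Kang and H. Yang, *Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming*, arXiv:2602.20103 (2026).

[11] H. H. Bauschke, M. Krishan Lal and X. Wang, *Directional asymptotics of Fejér monotone sequences*, Optim. Lett. 17 (2023).

[12] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier 13 (1963).

[13] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952).

[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. 14 (1981).

[15] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014, Section 2E.

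[16] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization 31 (1994).

## Appendix

For a convex function, the Taylor remainder of the gradient is small along any segment on which the function is nearly flat. The proof adapts Glaeser's argument [12].

**Lemma A.1.** *Let $g$ be convex with an $\alpha$-Hölder Hessian near $0$, where $\alpha\in(0,1]$. Suppose $\nabla g(0)=0$, and put $\beta=\alpha/(1+\alpha)$. For $x$ near $0$,*
$$
\|\nabla g(x)-\nabla^2g(0)x\|\lesssim\|x\|^{1-\beta}\langle\nabla g(x),x\rangle^\beta.
$$

*Proof.* Let $x\ne0$, $e=x/\|x\|$ and $\lambda=\langle\nabla g(x),e\rangle$. For $0\le t\le\|x\|$, define
$$
\psi(v)=\langle\nabla g(te+v)-\nabla g(v),e\rangle.
$$
Monotonicity of $\nabla g$ gives $\psi\ge0$ and $\psi(0)\le\lambda$. The gradient of $\psi$ is $\alpha$-Hölder near $0$, uniformly in $t$ and $x$. A small step of length $s$ against $\nabla\psi(0)$ therefore gives
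$$
0\le\lambda-s\|\nabla\psi(0)\|+\mathcal O(s^{1+\alpha}).
$$
Take $s=\lambda^{1/(1+\alpha)}$, or let $s\downarrow0$ if $\lambda=0$. We obtain
$$
\big\|\big(\nabla^2g(te)-\nabla^2g(0)\big)e\big\|=\|\nabla\psi(0)\|\lesssim\lambda^\beta.
$$
Integrating over $t\in[0,\|x\|]$ proves the claim. ∎
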